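\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bS{{\bf S}}

\begin{document}

\title{Binary Mean Field Stochastic Games with Product Costs:\\
Slower Deterioration Backfires at Some Effort Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how equilibria of the binary mean field game of Huang and Ma depend on the kernel by which a player's risk deteriorates. The risk cost is $R_1(x)R_2(z)$, where $R_2$ is strictly increasing and the slope of $R_1$ is bounded below by a positive constant. Players may randomize at the zero state. We prove that every stochastic reduction of the kernel backfires: for each discount factor there is an open interval of effort costs on which it strictly raises the stationary mean risk and mean cost. If the transition from the zero state is unchanged, this occurs between pure threshold equilibria. For $R_1(x)=x$ we obtain an integral identity over effort costs that is the same for all kernels. It holds for stationary equilibria in the limit of patient players, and for time-dependent equilibria at every discount factor. For this $R_1$ we also find the worst factor by which the stationary cost can rise. It is infinite under discounting, and in the patient limit it is explicit and at most $4/3$ for affine $R_2$.
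\end{abstract}

\section{Introduction}

Mean field game theory replaces a dynamic game with many players by the control problem of one player facing the population as a whole \cite{HMC06,LL07}. In Markov decision models the usual object of study is a stationary equilibrium, and comparative statics describe how it moves with the data \cite{AJ15,AJ13,LW22}.

Huang and Ma \cite{HM17,HM19} introduced a model of this kind with network security and vaccination in mind. The risk level of a player drifts upward according to a kernel $Q$ until the player pays an effort cost $\gamma$ to reset it to zero. Every player suffers from the mean risk $z$ of the population. For product costs and $\gamma$ not too small, they proved in \cite{HM19} that there is a unique stationary equilibrium. Starting from an interior threshold, they showed that a rise in $\gamma$ increases the threshold, the mean risk and the value function. So cheaper repair helps everybody.

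The technology has a second component, the kernel itself, and it too can be improved. \emph{Which reductions of the kernel lower the equilibrium risk, whatever the effort cost may be?} A stochastically smaller kernel helps a player who faces a fixed mean field, and it lowers the mean risk at any fixed rate of effort. One might therefore expect stochastic dominance, or some stronger order, to be enough.

We show that no reduction has this property. Consider product costs whose individual factor has slope bounded below by a positive constant, and allow randomization at the zero state. For any two distinct ordered kernels of the model and any discount factor, the smaller kernel gives a strictly higher mean risk and mean cost on an open interval of effort costs (Theorem~\ref{thm:main}). The same is true of a mean-preserving spread of multiplicative shocks when the individual factor is linear. No smoothness of the kernels is needed. If the kernels give the same expected cost after one step from zero, both equilibria can be taken to have pure thresholds in $(0,1)$. Otherwise the interval lies at small effort costs, and this cannot be avoided in general. If the slope of the externality is also bounded below, the loss from a stochastic reduction reaches almost the whole population (Theorem~\ref{thm:ind}).

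For a linear individual factor we prove more. A weighted integral, over all effort costs, of a fixed increasing function of the mean risk is independent of the kernel. This holds for stationary equilibria as the discount factor tends to one (Theorem~\ref{thm:cons}), and for time-dependent equilibria at each discount factor (Theorem~\ref{thm:dyn}). In these settings a better kernel only shifts risk from high effort costs to low ones. Theorem~\ref{thm:size} gives the sharp bound on the increase in cost.

The general results on comparative statics of mean field equilibria \cite{AJ15,AJ13,LW22} give monotone responses, in some cases to changes of the dynamics. They rest on monotonicity of the controlled state process, which resetting destroys. That a safety measure can be offset by less care is an old idea \cite{P75,W82}. Hoy and Polborn \cite{HP15} give conditions under which it lowers welfare in a static game, and Talam\`as and Vohra \cite{TV20} show that a partially effective vaccine can harm everyone. The analogue in traffic is Braess's paradox \cite{B68}, studied for cost perturbations of Markov decision congestion games in \cite{LCRA19}. These works show that some improvements are harmful. We know of no earlier result showing that all improvements of the dynamics in a stochastic game are harmful at some cost level.

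Our integral identities use the potential of \cite{BMW56} and the envelope theorem \cite{MS02}. Their closest relative is the work of Verbree and Cherukuri \cite{VC23}, who show that a path causing Braess's paradox at one demand is beneficial at a lower one. The upper bound in Theorem~\ref{thm:size} adapts the standard argument for the price of anarchy \cite{CSS04,R03,RT02}. What is added is a constraint special to this model, and kernels that attain the constrained bound in the limit.

Section~\ref{sec:model} describes the game. Sections~\ref{sec:br} and~\ref{sec:se} reduce the stationary equilibrium to a scalar equation. Section~\ref{sec:cs} contains the comparative statics, Section~\ref{sec:lin} treats the linear case, and Section~\ref{sec:con} concludes. Two technical lemmas are proved in the appendices.

\section{The Model}\label{sec:model}

\subsection{Dynamics and Costs}

A representative player has state $x_t\in\bS=[0,1]$ and two actions, inaction and effort. Under inaction $x_{t+1}$ has law $Q(\cdot|x_t)$. Under effort $x_{t+1}=0$. If the mean state of the population is $z$, the player pays $R_1(x_t)R_2(z)$ at time $t$, and in addition $\gamma>0$ for an effort. Costs are discounted by $\beta\in(0,1)$.

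We write $f=R_1$ and $Q\phi(x)=\int\phi(y)Q(dy|x)$. The word increasing is used in the weak sense. The following assumptions hold throughout.

\begin{itemize}
\item[(A1)] $f\ge0$ is continuous, and $f(x)-\kappa x$ is increasing for some $\kappa>0$.
\item[(A2)] $R_2>0$ is continuous and strictly increasing.
\item[(A3)] $Q([x,1]|x)=1$ for all $x$. The function $Q\phi$ is continuous if $\phi$ is continuous, and strictly increasing if $\phi$ is strictly increasing. For $x<1$, $Q(\cdot|x)$ has a density that is positive a.e.\ on $(x,1)$.
\end{itemize}

Apart from the constant $\kappa$, these conditions are among those used for comparative statics in \cite{HM19}.

\subsection{Stationary Equilibrium}

For $\lambda=R_2(z)$, the value function is the unique bounded solution of
\begin{equation}\label{dp}
v(x)=\lambda f(x)+\min\{\beta Qv(x),\ \beta v(0)+\gamma\}.
\end{equation}
A \emph{stationary equilibrium} consists of a number $z$, an optimal stationary policy for \eqref{dp}, and an invariant law $\mu$ of this policy whose mean is $z$. The policy may be randomized. Let $n$ be the fraction of the population that makes an effort in one period. The mean cost per period is
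\[
J=\gamma n+\lambda\int f\,d\mu=(1-\beta)\int v\,d\mu .
\]

\subsection{Improvements of the Kernel}

Let $Q\neq\bar Q$ both satisfy (A3). A bar marks quantities that belong to $\bar Q$. We call $Q$ an \emph{improvement} of $\bar Q$ in either of the following cases.

\begin{itemize}
\item[(I1)] $Q\phi\le\bar Q\phi$ for every increasing $\phi$.
\item[(I2)] $f(x)=x$; the measures $Q(\cdot|x)$ and $\bar Q(\cdot|x)$ are the laws of $1-(1-x)\xi$ and $1-(1-x)\bar\xi$; and $E\phi(\xi)\ge E\phi(\bar\xi)$ for every increasing convex $\phi$.
\end{itemize}

Case (I1) is stochastic dominance. Case (I2) includes mean-preserving spreads of the shock, which benefit a player because bad outcomes can be reset.

\section{Best Response}\label{sec:br}

Let $\{Y_t\}$ be the Markov chain with kernel $Q$. It starts from $0$, except under $E_x$, where it starts from $x$. Its paths increase and stay below $1$ if $Y_0<1$. For $\theta<1$, monotonicity gives $P(Y_t<\theta)\le Q([0,\theta)|0)^t$, which decays geometrically.

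Put $h=Qf$. This function is continuous and strictly increasing, with $h(0)>f(0)$ and $h(1)=f(1)$. Define the one-step forecasts
\[
X_0=f(0),\qquad X_t=h(Y_{t-1}),\quad t\ge1,
\]
and the functions
\[
T(c)=\sum_{t\ge0}P(X_t<c),\qquad
H(c)=\sum_{t\ge0}E(c-X_t)^+,\qquad
W(c)=\sum_{t\ge0}\beta^{t+1}E(c-X_t)^+ .
\]
Then $H(c)=\int_{-\infty}^cT$ is finite for $c<f(1)$, and $W\le\beta H$. On $(h(0),f(1))$ we have
\[
T(c)=2+\sum_{t\ge1}P\big(Y_t<h^{-1}(c)\big).
\]
By (A3), $T$ is continuous on this interval and increases strictly from $2$ to $\infty$. The function $W$ is continuous, vanishes at $f(0)$, and has slope at least $\beta$ on $[f(0),\infty)$.

The next lemma is a form of the one-step look-ahead rule of optimal stopping and replacement theory \cite{AB86,CRS71}. We need the explicit formula, so we give the proof.

\begin{lemma}\label{lem:br}
Let $c>f(0)$ solve $\lambda W(c)=\gamma$. The solution of \eqref{dp} is
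\begin{equation}\label{val}
v(x)=\lambda f(x)+\lambda\sum_{t\ge0}\beta^{t+1}E_x\min\{c,h(Y_t)\}.
\end{equation}
Only inaction is optimal if $h(x)<c$, only effort is optimal if $h(x)>c$, and both are optimal if $h(x)=c$.
\end{lemma}

\begin{proof}
Define $v$ by \eqref{val} and denote the sum by $u(x)$. Since $u=\beta\min\{c,h\}+\beta Qu$,
\[
\beta Qv=\lambda u+\lambda\beta(h-c)^+ .
\]
Also
\[
\beta v(0)+\gamma=\lambda\sum_{t\ge0}\beta^{t+1}E\min\{c,X_t\}+\lambda W(c)=\frac{\lambda\beta c}{1-\beta}.
\]
If $h(x)<c$, then $u(x)<\beta c/(1-\beta)$. If $h(x)\ge c$, then $u(x)=\beta c/(1-\beta)$, because paths increase. In both cases the minimum in \eqref{dp} equals $\lambda u(x)$, and the minimizing actions are as stated.
\end{proof}

\section{Stationary Equilibria}\label{sec:se}

We label the policies of Lemma~\ref{lem:br} by their effort rate $n\in[0,1]$, and attach to each a level $c(n)$ and a threshold $\theta(n)=h^{-1}(c(n))$.

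\begin{itemize}
\item For $0<n<1/2$, let $T(c(n))=1/n$. The player makes an effort exactly when $x\ge\theta(n)$.
\item For $1/2\le n\le1$, let $c(n)=h(0)$. The player makes an effort at every $x>0$, and is inactive at $0$ with probability $1/n-1$.
\item For $n=0$, let $c(0)=f(1)$. The player is always inactive, and the invariant law is the point mass $\mu_0$ at $1$.
\end{itemize}

The function $c(\cdot)$ is continuous and decreasing. For $n>0$, let $\tau_n$ be the time of the first effort when the player starts from $0$. Then $1+E\tau_n=1/n$. The state $0$ is reached from everywhere, so by the cycle formula \cite{A03} the unique invariant law is given by
\begin{equation}\label{cycle}
\int\phi\,d\mu_n=nE\sum_{t=0}^{\tau_n}\phi(Y_t).
\end{equation}
Denote
\[
Z(n)=\int x\,\mu_n(dx),\qquad F(n)=\int f\,d\mu_n,\qquad k=\int y\,Q(dy|0)>0 .
\]

\begin{lemma}\label{lem:front}
i) Let $\phi$ be continuous and increasing, and let $0<n\le1$. Let $\sigma$ be a stopping time of a filtration in which $Y$ is Markov with kernel $Q$, and suppose $1+E\sigma=1/n$. Then $\int\phi\,d\mu_n\le nE\sum_{t=0}^\sigma\phi(Y_t)$.

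ii) For $0<n\le1$ and $f(0)\le c<f(1)$,
\begin{equation}\label{F}
F(n)\ge c-nH(c),\qquad\text{with equality at }c=c(n).
\end{equation}

iii) $Z$ and $F$ are continuous on $[0,1]$, and $Z(n')-Z(n)\ge k(n-n')$ for $n'\le n$.
\end{lemma}

\begin{proof}
For a number $\ell$, the Markov property gives
\begin{align*}
E\sum_{t=0}^\sigma\big(\ell-\phi(Y_t)\big)
&=\ell-\phi(0)+\sum_{t\ge0}E\big[(\ell-Q\phi(Y_t))1_{\{\sigma>t\}}\big]\\
&\le\ell-\phi(0)+\sum_{t\ge0}E\big(\ell-Q\phi(Y_t)\big)^+=:A_\phi(\ell).
\end{align*}
Thus $nE\sum_{t=0}^\sigma\phi(Y_t)\ge\ell-nA_\phi(\ell)$. Equality holds if $\sigma=\tau_n$ and $\ell=Q\phi(\theta(n))$, since $Y_t\le\theta(n)$ for $t<\tau_n$ and $Y_t\ge\theta(n)$ for $t\ge\tau_n$. This proves i), and the choice $\phi=f$ proves ii).

It also shows that $\int\phi\,d\mu_n$ is a supremum of affine functions of $n$, hence continuous on $(0,1]$. Since $A_\phi(\ell)<\infty$ for $\ell<\phi(1)$, it tends to $\phi(1)$ as $n\to0$. Finally take $\phi(x)=x$ and $\ell=Q\phi(\theta(n))$. Then $Z(n')-Z(n)\ge(n-n')A_\phi(\ell)$, and $A_\phi(\ell)\ge\ell\ge k$.
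\end{proof}

It follows that
\begin{equation}\label{Gam}
\Gamma(n)=R_2(Z(n))\,W(c(n))
\end{equation}
is positive, continuous and strictly decreasing on $[0,1]$.

\begin{prop}\label{prop:eq}
For each $\gamma>0$ a stationary equilibrium exists, and $(n,\mu,z,v)$ is unique. We have $\mu=\mu_n$ and $z=Z(n)$, where
\begin{equation}\label{eq}
n=1\ \text{ if }\gamma\le\Gamma(1),\qquad n=0\ \text{ if }\gamma\ge\Gamma(0),\qquad\Gamma(n)=\gamma\ \text{ otherwise}.
\end{equation}
In particular, $n$, $z$ and $J$ are continuous in $\gamma$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:br}, an optimal policy is determined except at one state at most. If that state is in $(0,1)$, it is almost surely not visited after time $0$. If it is $1$, an invariant law exists only when the player is inactive there. So it suffices to consider the policies listed above.

Let $c$ be as in Lemma~\ref{lem:br}. Policy $n$ is optimal if and only if $c=c(n)$, or $n=1$ and $c\le c(1)$, or $n=0$ and $c\ge c(0)$. With $\lambda=R_2(Z(n))$ this is \eqref{eq}.
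\end{proof}

For $0<n<1/2$ this is the pure threshold equilibrium of \cite{HM19}. Randomization is needed only for $\Gamma(1)<\gamma<\Gamma(1/2)$.

\section{Comparative Statics}\label{sec:cs}

In this section $Q$ is an improvement of $\bar Q$. For $c<f(1)$, put
\[
\delta_t(c)=E(c-X_t)^+-E(c-\bar X_t)^+,\qquad
\delta(c)=\sum_{t\ge0}\delta_t(c)=H(c)-\bar H(c).
\]

\begin{lemma}\label{lem:comp}
We have $\delta_t\ge0$ for all $t$, $\delta\not\equiv0$, and $h(0)\le\bar h(0)$. Moreover,
\begin{equation}\label{comp}
0\le W-\bar W\le\beta\delta,\qquad 0\le\kappa(\bar Z-Z)\le\bar F-F .
\end{equation}
\end{lemma}

\begin{proof}
Assume (I1). Generate both chains by applying their quantile functions to one sequence of independent uniform variables. Then $Y_t\le\bar Y_t$ and $X_t\le\bar X_t$, so $\delta_t\ge0$ and $h(0)\le\bar h(0)$. Since $f$ is strictly increasing and $Q\ne\bar Q$, we have $h<\bar h$ on a nonempty open set. The variable $Y_1$ falls in this set with positive probability, so $\delta_2\not\equiv0$.

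For $n>0$, Lemma~\ref{lem:front}-i) with $\sigma=\bar\tau_n$ gives $\int\phi\,d\mu_n\le\int\phi\,d\bar\mu_n$ for continuous increasing $\phi$. Taking $\phi(x)=x$ and $\phi(x)=f(x)-\kappa x$ proves the second part of \eqref{comp}.

Assume (I2). Then $1-X_t=(E\xi)\,\xi_1\cdots\xi_{t-1}$ for $t\ge1$, where the $\xi_s$ are independent copies of $\xi$. We have $E\xi\ge E\bar\xi$, and $(c-X_t)^+$ is increasing and convex in each factor. Replacing the factors one at a time gives $\delta_t\ge0$. If the means differ, then $\delta_1\not\equiv0$. If they agree, then $\delta_2\not\equiv0$, because the laws differ. By \eqref{F}, $F\le\bar F$. This gives the second part of \eqref{comp}, as $Z=F$, $\bar Z=\bar F$ and $\kappa\le1$.

In both cases $W-\bar W=\sum_t\beta^{t+1}\delta_t$, which gives the first part of \eqref{comp}.
\end{proof}

So an improvement lowers the mean risk at each fixed effort rate. In equilibrium the effort rate responds. The idea of the next proof is to look just above the lowest level at which the two kernels differ. There the direct gain, which is an integral over lower levels, is negligible compared with the response.

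\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $\beta\in(0,1)$, and let $Q$ be any improvement of $\bar Q$. There is a nonempty open interval of effort costs $\gamma$ on which
\begin{equation}\label{back}
z>\bar z,\qquad n<\bar n,\qquad J>\bar J .
\end{equation}
If $h(0)=\bar h(0)$, the interval can be chosen so that both equilibria use pure threshold policies with thresholds in $(0,1)$.
\end{theorem}

\begin{proof}
We consider two cases.

\emph{Case i) $h(0)<\bar h(0)$.} Here $\Gamma(1)=\beta R_2(0)(h(0)-f(0))<\bar\Gamma(1)$. Take
\begin{equation}\label{low}
\Gamma(1)<\gamma<\min\{\Gamma(1/2),\bar\Gamma(1)\}.
\end{equation}
Then $\bar n=1$ and $\bar z=0$, while $1/2<n<1$ and $z>0$. We have $\gamma=\beta\lambda(h(0)-f(0))$ and $F(n)=f(0)+(1-n)(h(0)-f(0))$. Hence
\[
J=\gamma n+(1-n)\gamma/\beta+\lambda f(0)>\gamma+R_2(0)f(0)=\bar J .
\]

\emph{Case ii) $h(0)=\bar h(0)$.} Define
\begin{equation}\label{cstar}
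c_*=\inf\{c:\delta(c)>0\}\in[h(0),f(1)),\qquad\eta(b)=\max_{c\le b}\delta(c).
\end{equation}
For $b>c_*$ we have $\eta(b)>0$, and $\eta(b)\to0$ as $b\downarrow c_*$. The right limits $T(c_*+)$ and $\bar T(c_*+)$ are equal. Indeed, both are $2$ if $c_*=h(0)$. Otherwise $T$ and $\bar T$ are continuous at $c_*$, and $H=\bar H$ to the left of it. Denote the common value by $1/n_*$.

\emph{Step 1: choice of $\gamma$.} Fix a large number $K$. By Lemma~\ref{lem:sep}, there is a sequence of values $b\downarrow c_*$ such that, with $\eta=\eta(b)$ and $\bar c=b+K\eta$,
\begin{equation}\label{sep}
T(b)\ge\bar T(\bar c)+K\eta .
\end{equation}
Put $\bar n=1/\bar T(\bar c)<1/2$ and $\gamma=\bar\Gamma(\bar n)$. Then $\bar n$ is the equilibrium effort rate for $\bar Q$, and $\gamma=\bar\lambda\bar W(\bar c)$. Let $n$ be the equilibrium rate for $Q$ at this $\gamma$, and let $c=c(n)$.

Along the sequence, $\bar n\to n_*$. Since $\delta(c_*)=0$, \eqref{F} and \eqref{comp} give $\Gamma(n_*)=\bar\Gamma(n_*)$. Hence $n\to n_*$ as well, and eventually $\gamma=\lambda W(c)$. The quantities $n,\bar n,\gamma,\lambda,\bar\lambda,F(n)$ and $\bar H(\bar c)$ all have positive limits that do not depend on $K$.

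Below, $\alpha$ stands for positive constants independent of $K$ and $b$. Each estimate holds when $K$ is large enough and $b$ is then taken far enough along the sequence.

\emph{Step 2: the direct gain is of order $\eta$.} Since $\delta$ is the integral of $T-\bar T$,
\begin{equation}\label{dsmall}
\delta(\bar c)\le\eta+K\eta\,[T(\bar c)-\bar T(b)]\le2\eta .
\end{equation}
By \eqref{F}, $\bar F(\bar n)-F(\bar n)\le\bar n\delta(\bar c)\le\eta$. So \eqref{comp} gives
\begin{equation}\label{zsmall}
0\le\bar z-Z(\bar n)\le\eta/\kappa .
\end{equation}

\emph{Step 3: the response is of order at least $K\eta$.} Suppose first that $c\ge b$. By \eqref{sep}, $1/n=T(c)\ge1/\bar n+K\eta$, so $\bar n-n\ge\alpha K\eta$. By Lemma~\ref{lem:front}-iii) and \eqref{zsmall},
\[
z-\bar z\ge k(\bar n-n)-\eta/\kappa\ge\alpha K\eta .
\]
Suppose next that $c<b$. By \eqref{comp} and the lower bound on the slope of $\bar W$,
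\[
\frac\gamma\lambda\le W(b)\le\bar W(b)+\beta\eta\le\bar W(\bar c)-\beta(K-1)\eta=\frac\gamma{\bar\lambda}-\beta(K-1)\eta .
\]
Thus $\lambda-\bar\lambda\ge\alpha K\eta$. It follows that $Z(n)=z>\bar z\ge Z(\bar n)$, and so $n<\bar n$.

In either event $z>\bar z$, $\lambda>\bar\lambda$, $0<n<\bar n<1/2$, and
\begin{equation}\label{resp}
(\lambda-\bar\lambda)+\min\{\bar n-n,\ z-\bar z\}\ge\alpha K\eta .
\end{equation}

\emph{Step 4: the cost.} By \eqref{F} and \eqref{dsmall},
\[
F(n)\ge\bar c-nH(\bar c)\ge\bar F(\bar n)+(\bar n-n)\bar H(\bar c)-\eta .
\]
Also $\gamma=\bar\lambda\bar W(\bar c)\le\beta\bar\lambda\bar H(\bar c)$. Therefore
\begin{align*}
J-\bar J&=(\lambda-\bar\lambda)F(n)+\bar\lambda[F(n)-\bar F(\bar n)]-\gamma(\bar n-n)\\
&\ge(\lambda-\bar\lambda)F(n)+(1-\beta)\bar\lambda\bar H(\bar c)(\bar n-n)-\bar\lambda\eta\\
&\ge(\alpha K-R_2(1))\,\eta>0 .
\end{align*}
By continuity, the strict inequalities persist in a neighborhood of $\gamma$.
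\end{proof}

We next compare the players one by one.

\begin{theorem}\label{thm:ind}
Keep the assumptions of Theorem~\ref{thm:main}.

i) If $h(0)<\bar h(0)$ and $\gamma$ satisfies \eqref{low}, then $v\ge\bar v$ on $\bS$, with strict inequality on $(0,1]$.

ii) Assume (I1) and $h(0)=\bar h(0)$, and suppose $R_2(z)-\kappa'z$ is increasing for some $\kappa'>0$. For each $\epsilon>0$ there is a $\gamma$ at which \eqref{back} holds, both thresholds are in $(0,1)$, and the set $\{x:v(x)\le\bar v(x)\}$ has measure less than $\epsilon$ under both $\mu$ and $\bar\mu$. This set is contained in $(0,\theta)$, where $\theta$ is the threshold for $Q$.
\end{theorem}

\begin{proof}
i) Effort is optimal at every state in both games. Hence
\[
v(x)=\lambda f(x)+\frac{\gamma+\beta\lambda f(0)}{1-\beta},
\]
and $\bar v$ is given by the same formula with $\bar\lambda<\lambda$.

ii) We continue with the notation of Case ii). The extra assumption and \eqref{resp} give $\lambda-\bar\lambda\ge\alpha K\eta$. Let $\tilde v$ solve \eqref{dp} with kernel $Q$ and factor $\bar\lambda$. Under a positive threshold, $E_x\sum_t\beta^tf(x_t)\ge\beta^2h(0)$ for every $x$. Using the equilibrium policy for $Q$ in the problem defining $\tilde v$, we obtain
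\begin{equation}\label{v1}
v-\tilde v\ge(\lambda-\bar\lambda)\beta^2h(0)\ge\alpha K\eta .
\end{equation}

The level $\tilde c$ of $\tilde v$ solves $W(\tilde c)=\bar W(\bar c)$. By \eqref{comp} and \eqref{dsmall}, $0\le\bar c-\tilde c\le2\eta$. Define
\[
g_t(x)=E_x\min\{\bar c,h(Y_t)\},\quad
\bar g_t(x)=E_x\min\{\bar c,\bar h(\bar Y_t)\},\quad
e=\sum_{t\ge0}\beta^{t+1}(\bar g_t-g_t).
\]
Formula \eqref{val} gives
\begin{equation}\label{v2}
\bar v-\tilde v\le\bar\lambda\Big(e+\frac{2\eta}{1-\beta}\Big).
\end{equation}
The functions $g_t\le\bar g_t$ are increasing, and $Y_s\le\bar Y_s$ under the coupling. So the expectations of $\bar g_t-g_t$ at $Y_s$ and at $\bar Y_s$ are both at most
\[
E\bar g_t(\bar Y_s)-Eg_t(Y_s)=\delta_{s+t+1}(\bar c).
\]
Summing over $s$ and $t$ and using \eqref{cycle} and \eqref{dsmall}, we see that $e(0)$, $\int e\,d\mu$ and $\int e\,d\bar\mu$ are at most $2\eta/(1-\beta)$.

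By \eqref{v1} and \eqref{v2}, the inequality $v(x)\le\bar v(x)$ forces $e(x)\ge\alpha K\eta$. For large $K$ this excludes $x=0$, and by Markov's inequality it confines $x$ to a set of measure less than $\epsilon$. Finally, for $x\ge\theta$,
\[
v(x)=\lambda f(x)+\gamma+\beta v(0)>\bar\lambda f(x)+\gamma+\beta\bar v(0)\ge\bar v(x).\qedhere
\]
\end{proof}

\begin{remark}
Under (I1) the two risk curves always cross. The coupling gives $W(f(1))>\bar W(f(1))$, so $z<1=\bar z$ at $\gamma=\bar\Gamma(0)$.
\end{remark}

\begin{remark}
The last sentence of Theorem~\ref{thm:main} can fail when $h(0)<\bar h(0)$. Take $f(x)=x$ and $\beta=0.9$. With $U$ uniform on $[0,1]$, let $\bar Q(\cdot|x)$ and $Q(\cdot|x)$ be the laws of $x+(1-x)U$ and $x+(1-x)U^{1/\epsilon}$. Suppose $\bar n\le1/2$ and $z>\bar z$. Then $c(n)\ge z>\bar Z(1/2)=1/4$, and
\[
W(1/4)<\gamma/\lambda<\gamma/\bar\lambda\le\bar W(1)=\frac{2\beta}{2-\beta}<2 .
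\]
But $W(1/4)\to9/4$ as $\epsilon\to0$. So for small $\epsilon$ this improvement raises the risk only where $\bar n>1/2$.
\end{remark}

\begin{example}
Take the data of \cite[Example 2]{HM19}: $f(x)=x$, $R_2(z)=0.2+z$, $\beta=0.9$, $\gamma=0.5$, and $\bar Q(\cdot|x)$ the law of $x+(1-x)U$. Let $Q(\cdot|x)$ be the law of
\[
(1-\epsilon)\max\{x,U\}+\epsilon\,(x+(1-x)U),\qquad0<\epsilon<1 .
\]
This is an improvement of type (I1) with $h(0)=\bar h(0)$. In the limit $\epsilon\to0$, shocks no longer accumulate and only the largest one counts. At threshold $\theta$ we then have
\[
c=\frac{1+\theta^2}2,\quad T=\frac{2-\theta}{1-\theta},\quad
H=\frac{(1-\theta)^2}2-\ln(1-\theta),\quad
W=\frac{\beta(1-\theta)^2}2-\ln(1-\beta\theta).
\]
Solving \eqref{eq} numerically gives the following values.
\begin{center}
\begin{tabular}{l|cccc}
 & threshold & effort rate & mean risk & mean cost\\ \hline
original kernel & 0.485 & 0.375 & 0.346 & 0.3765\\
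improved kernel, $\epsilon\to0$ & 0.596 & 0.288 & 0.393 & 0.3773
\end{tabular}
\end{center}
\end{example}

\section{The Linear Case}\label{sec:lin}

In this section $f(x)=x$, so that $F=Z$. Define the strictly increasing, strictly convex function
\[
\Psi(z)=\int_0^zR_2(y)\,dy .
\]

\subsection{A Conservation Law}

As $\beta\uparrow1$, $W$ increases to $H$. So $\Gamma(n)$ increases to $R_2(Z(n))H(c(n))$, which is again continuous and strictly decreasing, though possibly infinite at $n=0$. Hence, for each $\gamma$, the equilibrium effort rate converges to the solution of \eqref{eq} with $W=H$. We call this the \emph{patient equilibrium} and refer to it as the case $\beta=1$.

The patient equilibrium minimizes the long-run average cost:
\begin{equation}\label{vi}
J=\gamma n+\lambda Z(n)\le\gamma n'+\lambda Z(n'),\qquad0\le n'\le1 .
\end{equation}
Indeed, \eqref{F} gives $Z(n')\ge Z(n)+(n-n')H(c(n))$, by a passage to the limit if $n=0$ or $n'=0$. Condition \eqref{eq} gives $(n-n')(\lambda H(c(n))-\gamma)\ge0$.

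We use the envelope theorem \cite{MS02} in the following form. Let $B$ and $D$ be bounded functions on a set, and suppose $p(u)$ minimizes $B+uD$ for each $u>0$. The function $\Phi(u)=\inf(B+uD)$ is concave and Lipschitz, with supergradient $D(p(u))$ at $u$. Hence
\begin{equation}\label{env}
\Phi(u)-\Phi(0)=\int_0^uD(p(s))\,ds .
\end{equation}

\begin{theorem}\label{thm:cons}
Let $f(x)=x$, assume (A2)--(A3), and let $z(\gamma)$ be the mean risk in the patient equilibrium. For every kernel,
\begin{equation}\label{cons}
\int_0^\infty\Psi(z(\gamma))\,\frac{d\gamma}{\gamma^2}=1 .
\end{equation}
If $Q$ is an improvement of $\bar Q$, then for all $\gamma_0>0$,
\[
\int_0^{\gamma_0}\Psi(z(\gamma))\,\frac{d\gamma}{\gamma^2}\ \ge\ \int_0^{\gamma_0}\Psi(\bar z(\gamma))\,\frac{d\gamma}{\gamma^2},
\]
and the inequality is strict for some $\gamma_0$.
\end{theorem}

\begin{proof}
Put $u=1/\gamma$. By convexity, $\Psi(Z(n'))\ge\Psi(z)+\lambda(Z(n')-z)$. Together with \eqref{vi}, this shows that the equilibrium rate attains
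\[
\Phi(u)=\min_{0\le n'\le1}\{n'+u\Psi(Z(n'))\}.
\]
Since $\Phi(0)=0$, \eqref{env} becomes
\[
\int_{\gamma_0}^\infty\Psi(z(\gamma))\,\frac{d\gamma}{\gamma^2}=\Phi(1/\gamma_0).
\]
For $\gamma_0\le\Gamma(1)$ we have $n=1$ and $z=0$, so the right side is $1$. This proves \eqref{cons}, and shows that the integral over $(0,\gamma_0)$ equals $1-\Phi(1/\gamma_0)$.

For an improvement, $Z\le\bar Z$ and so $\Phi\le\bar\Phi$. Choose $c$ with $\delta(c)>0$ and put $n'=1/T(c)$. Then
\[
Z(n')=c-n'H(c)<c-n'\bar H(c)\le\bar Z(n').
\]
Hence $\Phi(1/\gamma_0)<\bar\Phi(1/\gamma_0)$ for $\gamma_0=\bar\Gamma(n')$.
\end{proof}

By \eqref{cons}, the patient risk curves of any two kernels, ordered or not, either coincide or cross.

A similar identity holds under discounting if the transition of the population is taken into account. Fix $\beta<1$ and a law $\nu$ for $x_0$. A \emph{time-dependent equilibrium} is a policy, possibly randomized, that is optimal when the risk cost at time $t$ is $xR_2(z_t)$, where $z_t=Ex_t$ is computed under the policy itself.

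\begin{theorem}\label{thm:dyn}
Let $f(x)=x$, assume (A2)--(A3), and let $\beta\in(0,1)$. For each $\gamma>0$ there is a time-dependent equilibrium, and its mean field $\{z_t(\gamma)\}$ is unique. For every kernel and every $\nu$,
\begin{equation}\label{dyn}
\int_0^\infty\sum_{t\ge1}\beta^t\Psi(z_t(\gamma))\,\frac{d\gamma}{\gamma^2}=\frac1{1-\beta}.
\end{equation}
If (I1) holds and $0$ is in the support of $\nu$, then $\sum_t\beta^t\Psi(z_t)>\sum_t\beta^t\Psi(\bar z_t)$ on a set of effort costs of positive measure.
\end{theorem}

\begin{proof}
For a policy, put
\[
B=\sum_{t\ge0}\beta^tP(\text{effort at time }t),\qquad D=\sum_{t\ge1}\beta^t\Psi(Ex_t).
\]
The attainable sequences of state-action laws are those that satisfy the linear flow equations. They form a convex set, which is compact in the product of the weak topologies because $Q$ is weakly continuous. So the continuous convex function $B+D/\gamma$ has a minimizer. Its first-order condition, which is necessary and sufficient, is the definition of an equilibrium. Strict convexity of $\Psi$ gives uniqueness of $\{z_t\}$.

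Let $\Phi(u)=\min(B+uD)$, so that $\Phi(0)=0$. Under any policy,
\[
\Psi(Ex_{t+1})\ge R_2(0)\,k\,P(\text{inaction at time }t).
\]
If $u\beta R_2(0)k\ge1$, it follows that $B+uD\ge1/(1-\beta)$, with equality under constant effort. Now \eqref{env} gives \eqref{dyn}.

For $\gamma>\beta R_2(1)/(1-\beta)$, effort is never optimal under either kernel. Under (I1) we then have $z_t\le\bar z_t$ for all $t$. If $0$ is in the support of $\nu$, the law of $x_1$ has full support, and so $z_2<\bar z_2$. Thus $D<\bar D$ for all large $\gamma$. The last claim follows from \eqref{dyn}.
\end{proof}

\subsection{The Size of the Loss}

We return to stationary equilibria. Define
\begin{align*}
\Lambda&=\big\{(\bar\zeta,\zeta):\ 0<\bar\zeta<\zeta<1,\ \ R_2(\zeta)(\zeta-\bar\zeta)<R_2(\bar\zeta)(1-\bar\zeta)\big\},\\
\rho&=\sup_{(\bar\zeta,\zeta)\in\Lambda}\ \frac{\zeta R_2(\zeta)}{\bar\zeta R_2(\bar\zeta)+(\zeta-\bar\zeta)R_2(\zeta)}>1 .
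\end{align*}
Without the second constraint in $\Lambda$, this is the Pigou bound of selfish routing \cite{CSS04,R03}.

\begin{theorem}\label{thm:size}
Let $f(x)=x$ and fix $R_2$ satisfying (A2). Let $\gamma>0$, the kernel $\bar Q$ and its improvement $Q$ vary, subject to (A3).

i) For patient equilibria, the pairs $(\bar z,z)$ that occur with $0<\bar z<z$ form a dense subset of $\Lambda$, and $\sup J/\bar J=\rho$. If $R_2(z)=r+z$ with $r>0$, then $\rho\le4/3$, and $\rho\to4/3$ as $r\downarrow0$.

ii) For each fixed $\beta\in(0,1)$, $\sup J/\bar J=\infty$.

Both suprema are unchanged if only improvements of type (I1) are allowed.
\end{theorem}

\begin{proof}
i) By \eqref{vi} and $Z\le\bar Z$,
\begin{equation}\label{up}
\lambda z\le J\le\gamma\bar n+\lambda\bar z=\bar J+(\lambda-\bar\lambda)\bar z .
\end{equation}
So $J\le\bar J$ unless $0<\bar z<z$. In that case $0<\bar n<1$, and \eqref{F} and \eqref{eq} give $\bar J=\bar\lambda\bar c(\bar n)<\bar\lambda$. Then \eqref{up} yields $\lambda(z-\bar z)<\bar\lambda(1-\bar z)$. This forces $z<1$, so $(\bar z,z)\in\Lambda$. Again by \eqref{up},
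\[
\frac{\bar J}J\ge1-\frac{(\lambda-\bar\lambda)\bar z}{\lambda z}\ge\frac1\rho .
\]

Conversely, let $(\bar\zeta,\zeta)\in\Lambda$. For large $m$ there are points $0=p_0<\dots<p_{m-1}=\zeta$ with mean $\bar\zeta$. Apply Lemma~\ref{lem:ladder} with $\beta=1$. There $w(c)=m(c-\bar\zeta)$ for $c\ge\zeta$, so its hypothesis is the inequality defining $\Lambda$, and $\gamma/m=R_2(\zeta)(\zeta-\bar\zeta)$. We obtain improvements with $\bar z\to\bar\zeta$, $\bar n\to1/m$ and $\liminf z\ge\zeta$. By \eqref{up}, $R_2(z)(z-\bar z)\le\gamma\bar n$, and hence $z\to\zeta$. Finally,
\[
\liminf J\ge\zeta R_2(\zeta),\qquad\bar J\to\bar\zeta R_2(\bar\zeta)+(\zeta-\bar\zeta)R_2(\zeta).
\]
This proves the density statement and $\sup J/\bar J=\rho$.

For $R_2(z)=r+z$, the reciprocal of the ratio defining $\rho$ is
\[
1-\frac{(\zeta-\bar\zeta)\bar\zeta}{(r+\zeta)\zeta}\ge\frac34 .
\]
The point $(1/4,1/2)$ is in $\Lambda$ for all $r>0$, and there this expression tends to $3/4$ as $r\downarrow0$.

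ii) Fix $\zeta\in(0,1)$ with $\zeta R_2(\zeta)\le R_2(0)$. In Lemma~\ref{lem:ladder} we have $w(\zeta)\le\zeta w(1)$, so its hypothesis holds for every choice of the points $p_i$. Moreover $\gamma\le R_2(1)/(1-\beta)$. The lemma gives
\[
\sup\frac J{\bar J}\ge\frac{\zeta R_2(\zeta)}{\gamma/m+\bar\zeta R_2(\bar\zeta)} .
\]
Let $m\to\infty$, and choose the points so that $\bar\zeta\to0$.
\end{proof}

Part ii) comes from cycles that are much longer than the players' horizon. Discounting also makes the stationary price of anarchy infinite in the congestion model of \cite{LDC25}.

\section{Conclusion}\label{sec:con}

The two components of the technology in the binary game behave differently. Cheaper effort never raises the stationary risk. Under (A1)--(A3), each stochastic reduction of the kernel raises both the risk and the cost for some effort costs. For a linear individual cost and patient players, the gains and losses in risk cancel exactly in the sense of \eqref{cons}.

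The proofs use increasing paths and a complete reset. We do not know whether the conclusions survive partial repair, or contagion in which the kernel depends on the mean field.

\section*{Appendix A: Separation of the Cycle Lengths}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

Let $Q$ be an improvement of $\bar Q$ with $h(0)=\bar h(0)$, and let $c_*$ and $\eta(\cdot)$ be given by \eqref{cstar}.

\begin{lemma}\label{lem:sep}
For each $K>0$ there are numbers $b>c_*$, arbitrarily close to $c_*$, such that
\[
T(b)\ge\bar T\big(b+K\eta(b)\big)+K\eta(b).
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails throughout a right neighborhood of $c_*$. Take $b$ in it, close enough to $c_*$ that $b+K\eta<f(1)$, where $\eta=\eta(b)$. Since $\eta(\cdot)$ and $\bar T$ are increasing,
\[
T(c)\le\bar T(c+K\eta)+K\eta,\qquad c_*<c\le b .
\]
Choose $b'\in(c_*,b]$ with $\delta(b')=\eta$. Then
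\begin{align*}
\eta=\int_{c_*}^{b'}(T-\bar T)
&\le\int_{c_*}^{b'}\big[\bar T(c+K\eta)-\bar T(c)\big]dc+K\eta(b-c_*)\\
&=\int_{b'}^{b'+K\eta}\bar T-\int_{c_*}^{c_*+K\eta}\bar T+K\eta(b-c_*)\\
&\le K\eta\,\big[\bar T(b+K\eta)-\bar T(c_*+)+b-c_*\big].
\end{align*}
We have $\eta>0$, and the last bracket tends to $0$ as $b\downarrow c_*$. This is a contradiction.
\end{proof}

\section*{Appendix B: Nearly Deterministic Kernels}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\setcounter{lemma}{0}

Let $f(x)=x$ and $\beta\in(0,1]$. We construct two kernels that climb the same ladder of states. At its top the original kernel jumps to $1$, and the improved one stalls.

\begin{lemma}\label{lem:ladder}
Let $m\ge2$ and $0=p_0<\dots<p_{m-1}=\zeta<1$. Put
\[
\bar\zeta=\frac1m\sum_{i<m}p_i,\qquad w(c)=\sum_{i<m}\beta^{i+1}(c-p_i)^+,\qquad\gamma=R_2(\zeta)w(\zeta).
\]
Suppose $\gamma<R_2(\bar\zeta)w(1)$. There are pairs $(Q_\epsilon,\bar Q_\epsilon)$ satisfying (A3) and (I1) whose equilibria at this $\gamma$ satisfy, as $\epsilon\to0$,
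\[
\bar z_\epsilon\to\bar\zeta,\qquad\bar n_\epsilon\to1/m,\qquad\liminf z_\epsilon\ge\zeta .
\]
\end{lemma}

\begin{proof}
Put $p_m=1$. Let $\bar G$ be the piecewise linear interpolation of $\bar G(p_i)=p_{i+1}$ for $i<m$ and $\bar G(1)=1$. Let
\[
G(x)=\min\{\bar G(x),\max\{x,\zeta\}\}.
\]
Both maps are continuous and increasing, with $x\le G(x)\le\bar G(x)$ and $G(\zeta)<\bar G(\zeta)$.

Take independent uniform variables $U,U'$ and put $V=(U')^{1/\epsilon}$. Let $Q_\epsilon(\cdot|x)$ be the law of
\[
(1-V)G(x)+V\big(x+(1-x)U\big),
\]
and define $\bar Q_\epsilon$ in the same way from $\bar G$. This variable lies in $[x,1]$ and is continuous and strictly increasing in $x$. For $x<1$ and given $V$, it is uniform on an interval, and these intervals exhaust $(x,1)$ as $V\to1$. So (A3) and (I1) hold.

As $\epsilon\to0$, the following limits hold in probability. For $t<m$, both $X_t$ and $\bar X_t$ tend to $p_t$. For $t\ge m$, $X_t\to\zeta$ and $\bar X_t\to1$. Also $Y_m\to\zeta$ and $\bar Y_m\to1$. By monotonicity and the Markov property,
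\[
P(X_{t+1}<c)\le P(Y_t<c)\le P(Y_m<c)^{\lfloor t/m\rfloor},
\]
and similarly for $\bar Q_\epsilon$. Dominated convergence and Fatou's lemma now give:
\begin{itemize}
\item[a)] for $\zeta<c<1$, $\ \bar T_\epsilon(c)\to m$, $\ \bar H_\epsilon(c)\to m(c-\bar\zeta)$ and $\bar W_\epsilon(c)\to w(c)$;
\item[b)] for $c<\zeta$, $\ H_\epsilon(c)$ stays bounded and $W_\epsilon(c)\to w(c)$;
\item[c)] for $c>\zeta$, $\ T_\epsilon(c)\to\infty$.
\end{itemize}

For $\zeta<c<1$, consider the effort rate $1/\bar T_\epsilon(c)$ under $\bar Q_\epsilon$. By a) and \eqref{F}, it tends to $1/m$, its mean risk tends to $\bar\zeta$, and the corresponding value of $\bar\Gamma_\epsilon$ tends to $R_2(\bar\zeta)w(c)$. The last limit is below $\gamma$ for $c$ near $\zeta$ and above $\gamma$ for $c$ near $1$. So $\bar n_\epsilon$ eventually lies between two such rates. Hence $\bar n_\epsilon\to1/m$ and $\bar z_\epsilon\to\bar\zeta$.

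Suppose that $z_\epsilon\le\zeta'<\zeta$ along a subsequence. Then $n_\epsilon>0$. Let $c_\epsilon$ be the level attached to $n_\epsilon$, so that $T_\epsilon(c_\epsilon)\le1/n_\epsilon$. By \eqref{eq},
\[
W_\epsilon(c_\epsilon)\ge\gamma/R_2(\zeta')=w(\zeta)+2d
\]
for some $d>0$. The slope of $W_\epsilon$ to the left of $c_\epsilon$ is at most $1/n_\epsilon$. So by b), for each $c<\zeta$ we eventually have $c_\epsilon\ge c+dn_\epsilon$.

If $n_\epsilon$ stayed away from $0$ along a further subsequence, then $c_\epsilon$ would stay above a number larger than $\zeta$, contrary to c). Hence $n_\epsilon\to0$. By \eqref{F} and b), $z_\epsilon\ge c-n_\epsilon H_\epsilon(c)\to c$ for every $c\in(0,\zeta)$. This contradicts $z_\epsilon\le\zeta'$.
\end{proof}

\end{document}
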